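# THE COST OF A CONE: BARRIER PARAMETERS WITH AND WITHOUT LOGARITHMIC HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether putting a convex domain into conic form can raise its best barrier parameter by more than an additive constant. We show that it can. For an explicit family of high-dimensional convex bodies we find, up to absolute additive constants, the least parameter $\vartheta$ of a self-concordant barrier and the least parameter $\nu$ of a conic representation with a logarithmically homogeneous barrier. They satisfy $\nu=\vartheta+2\sqrt\vartheta+O(1)$, although arbitrary cones and additional variables are allowed. In the other direction, if a barrier with parameter $\vartheta$ is a sum of barriers whose parameters are at most $\theta$ and add up to $\vartheta$, homogenization costs only a factor $1+O((\theta/\vartheta)^{1/3})$. Finally, for the unit ball of the norm of $m\times n$ matrices, $2\le m\le n$, the least parameter attainable with symmetric cones is within $m+1$ of $\sqrt{mn}$.

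**Key words.** convex optimization, interior-point methods, self-concordant barriers, logarithmic homogeneity, conic representations

**AMS subject classifications.** 90C51, 90C25, 52A20

## 1. Introduction.

Suppose that a linear form is to be minimized over an open convex domain $D$ which contains no lines. An interior-point method built on a barrier with parameter $\vartheta$ takes $O(\sqrt\vartheta)$ steps per digit of accuracy. There are two ways to supply the barrier.

1) In the *conic* approach one writes
$$D=\{x:\ \exists u:\ Ax+Bu+b\in\operatorname{int}K\},\tag{1.1}$$
where $K$ is a closed pointed convex cone, and equips $K$ with a logarithmically homogeneous self-concordant barrier. Let $\nu(D)$ be the infimum of the parameters of these barriers over all representations (1.1).

2) In the *cone-free* approach one uses an arbitrary self-concordant barrier for $\operatorname{cl}D$. Let $\vartheta(D)$ be the infimum of the parameters of these barriers.

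Nemirovski and Tunçel [10] showed that primal-dual methods can be run in the second setting whenever the Legendre transformation of the barrier is available. They also pointed out that a conic formulation always exists, at the price of a constant factor in the parameter. Their case for avoiding it rests mainly on the work per step. We put computability aside and ask whether the geometry of the domain can also favour their approach.

> **Question.** Is $\nu(D)\le\vartheta(D)+O(1)$ for every domain $D$?

The familiar examples suggest that it is. The standard cone-free and conic parameters are $1$ and $2$ for a Euclidean ball, and $n$ and $n+1$ for a cube. For the unit ball of the norm of $m\times n$ matrices, $m\le n$, they are $m$ and $m+1$ (see [8, 10]). The difference is also at most one whenever $\vartheta(D)=\dim D$, since every cone has a logarithmically homogeneous barrier whose parameter is at most its dimension [5].

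The general estimates lose a constant factor; see [12, Proposition 5.1.4], Freund, Jarre and Schaible [2], and Hildebrand [6]. These estimates concern the extension of one given barrier to the conic hull. They do not exclude that another barrier, or another cone, does better. Lower bounds for particular cones are known [4, 13], but we are not aware of an earlier proof that $\nu(D)-\vartheta(D)$ can exceed one.

Our main result is that *the answer to the Question is negative*.

> For $a\ge200$, $L=a^2+2a$ and $N\ge L^2+1$, consider the positive vectors in $\mathbf R^N$ whose coordinates have mean $1$ and product greater than $(1+L)e^{-L}$. This convex body satisfies
> $$\vartheta(D)=a^2+O(1),\qquad \nu(D)=a^2+2a+O(1).$$

The source of the gap is asymmetry. A chord through the analytic centre is divided in a ratio of at most $\nu-1$ in the conic setting. For a general barrier the ratio is at most $\vartheta+2\sqrt\vartheta$, an estimate due to Jarre [7]. The extra term could have been a defect of badly chosen barriers, whose centres are badly placed. We show that it is attained, up to a constant, on a body which is that asymmetric about *every* point.

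Two further results place this gap in context. First, if the barrier is a sum of many barriers with small parameters, as in the separable problems of [10], the constant factor in the general estimates can be replaced with $1+o(1)$. Second, the loss can be much larger if the cone has to be symmetric. The matrix norm ball is compared in [10] with one semidefinite formulation, of size $m+n$. For $2\le m\le n$ we show that the best formulation over any symmetric cone has parameter $\sqrt{mn}+O(m)$. We do not determine the largest possible gap between $\nu(D)$ and $\vartheta(D)$ over all domains.

Section 2 collects the tools. Section 3 states the main theorem and proves its lower bounds. The cone-free barrier is built in Section 4 and the homogeneous barriers in Section 5. Section 6 treats symmetric cones, and Section 7 says what remains open.

## 2. Preliminaries on self-concordant functions.

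**2.1. Notation.** As in [10], put $\rho(t)=t-\ln(1+t)$ for $t>-1$, and let $\sigma$ be the inverse of $\rho$ on $[0,\infty)$. We shall use the elementary bounds
$$\sigma(g)\le g+\sqrt{2g}\quad(g\ge0),\qquad \rho(t)\ge t^2/2\quad(-1<t\le0).\tag{2.1}$$

When a point and a direction are fixed, $df$, $d^2f$, $d^3f$ denote the directional derivatives of $f$. A convex $C^3$ function on an open convex set is *self-concordant* (s.c.) if it tends to $+\infty$ at the boundary and $|d^3f|\le2(d^2f)^{3/2}$. It is a *$\vartheta$-self-concordant barrier* ($\vartheta$-s.c.b.), $\vartheta\ge1$, if also $(df)^2\le\vartheta\,d^2f$. It is *nondegenerate* if its Hessian is positive definite. In that case $\|h\|_x$ is the norm defined by $f''(x)$, and the Newton decrement $\lambda(f,x)$ is the dual norm of $f'(x)$.

**2.2. Basic facts.** The first fact below is immediate. For the others, see [10, Section 2], [11] and [12].

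**SC.I.** [Scaling] If a convex $C^3$ function tends to $+\infty$ at the boundary of its domain and satisfies $|d^3f|\le2\gamma(d^2f)^{3/2}$, then $\gamma^2f$ is s.c. If also $(df)^2\le\mu\,d^2f$, then $\gamma^2f$ is a $\gamma^2\mu$-s.c.b.

**SC.II.** [Dikin ellipsoid and minima] Let $f$ be nondegenerate and s.c. Then $x+h\in\operatorname{Dom}f$ whenever $\|h\|_x<1$. If $f$ is bounded below, it attains its minimum, and $\rho(\lambda(f,x))\le f(x)-\min f$.

**SC.III.** [Analytic centre] A $\vartheta$-s.c.b. with bounded domain is nondegenerate and has a minimizer $x$. Every point $q$ of the domain satisfies $\|q-x\|_x<\vartheta+2\sqrt\vartheta$.

**SC.IV.** [Homogeneous barriers] Let $H$ be s.c. on the interior of a closed pointed cone $K$, with $H(tz)=H(z)-\nu\ln t$. Then $H$ is a nondegenerate $\nu$-s.c.b., and
$$\langle H'(z),z\rangle=-\nu,\qquad \|w\|_z\le-\langle H'(z),w\rangle\quad(w\in K).$$
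If $c$ is interior to the dual cone, then $H+\langle c,\cdot\rangle$ is bounded below.

**SC.V.** [Corners] Suppose that an affine section through the interior of a domain is a $k$-dimensional polyhedron with a vertex on exactly $k$ facets. Then every s.c.b. for the domain has parameter at least $k$.

**2.3. Two differentiation rules.**

LEMMA 2.1. *Let $H(x,t)=\Phi(x/t)-\mu\ln t$. At the point $(x,1)$ and in the direction $(h+\tau x,\tau)$,*
$$d^2H=d^2\Phi-2\tau\,d\Phi+\mu\tau^2,\qquad d^3H=d^3\Phi-6\tau\,d^2\Phi+6\tau^2d\Phi-2\mu\tau^3,\tag{2.2}$$
*where $\Phi$ is differentiated at $x$ in the direction $h$.*

*Proof.* After a step $\epsilon$, the value of $H$ is $\Phi\big(x+\frac{\epsilon}{1+\epsilon\tau}h\big)-\mu\ln(1+\epsilon\tau)$. Differentiate at $\epsilon=0$. ∎

Every direction has this form. By homogeneity it suffices to check self-concordance of $H$ at $t=1$.

LEMMA 2.2. *Let $G\ge0$ be nondegenerate and s.c. At a point with $G>0$, and for a given direction, define*
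$$s=\sigma(G),\qquad \eta=\frac{dG}{s},\qquad r=\sqrt{d^2G},\qquad \kappa=-\tfrac12d^3G,\qquad p=r^2-\eta^2 .$$
*Then $p\ge0$ and $|\kappa|\le r^3$. Let $\Phi=f(\sigma(G))$, where $f$ is $C^3$ near $s$. Put $f_k=(1+s)^kf^{(k)}(s)$ and $y=f_1/s$. Then*
$$\begin{aligned}d\Phi&=f_1\eta,\\ d^2\Phi&=yp+f_2\eta^2,\\ d^3\Phi&=2y(\eta^3-\kappa)+3\,\frac{f_2-y}{s}\,\eta p+f_3\eta^3 .\end{aligned}\tag{2.3}$$

*Proof.* By SC.II the Newton decrement of $G$ is at most $s$. Hence $|\eta|\le r$. The bound on $\kappa$ is self-concordance.

Write $f=\chi\circ\rho$, so that $\Phi=\chi(G)$. The chain rule gives
$$f_1=\chi's,\qquad f_2=\chi''s^2+\chi',\qquad f_3=\chi'''s^3+3\chi''s-2\chi'.$$
Substitute these into $d\Phi=\chi's\eta$, $\ d^2\Phi=\chi'r^2+\chi''s^2\eta^2$ and $d^3\Phi=-2\chi'\kappa+3\chi''s\eta r^2+\chi'''s^3\eta^3$. ∎

## 3. A domain on which the two parameters differ.

**3.1. The setup.** We fix

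- a real number $a\ge200$, and $L=a^2+2a$;
- an integer $N\ge L^2+1$;
- the nonnegative, nondegenerate s.c. function $G(x)=\sum_{j=1}^N\rho(x_j)$, defined when all $x_j>-1$.

Our domain is
$$D=\Big\{x\in\operatorname{Dom}G:\ \sum_jx_j=0,\ \ G(x)<\rho(L)\Big\},\tag{3.1}$$
regarded as an open subset of the hyperplane $\sum_jx_j=0$. In the coordinates $1+x_j$ it is the body described in the Introduction.

THEOREM 3.1. *For the domain (3.1),*
$$a^2-1\le\vartheta(D)\le a^2+26,\qquad a^2+2a\le\nu(D)\le a^2+2a+38 .$$
*In particular, $\nu(D)\ge\vartheta(D)+2\sqrt{\vartheta(D)}-27$.*

The lower bounds are proved next. The upper bounds are Propositions 4.1 and 5.1. The last assertion follows from them because $\sqrt{a^2+26}\le a+13/a$.

**3.2. Lower bounds.** Let $q^j$ be the vector whose $j$th coordinate is $L-1$ and whose other coordinates equal $-\delta$, where $\delta=(L-1)/(N-1)$.

LEMMA 3.2. *All $q^j$ belong to $D$. If $x\in D$ and $\mu>1$ satisfy*
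$$\frac{\mu x-q^j}{\mu-1}\in D,\qquad j=1,\dots,N,\tag{3.2}$$
*then $\mu>L$.*

*Proof.* Since $\delta\le1/2$, we have $\rho(-\delta)\le\delta^2$. Therefore
$$(N-1)\rho(-\delta)\le\frac{(L-1)^2}{N-1}<1-\frac1L\le\rho(L)-\rho(L-1),$$
and $q^j\in D$. Now choose $j$ with $x_j\le0$. The $j$th coordinate of the point in (3.2) is at most $-(L-1)/(\mu-1)$, and it must exceed $-1$. ∎

PROPOSITION 3.3. *One has $\vartheta(D)\ge a^2-1$ and $\nu(D)\ge L$.*

*Proof.* Let $x$ minimize a $\vartheta$-s.c.b. for $\operatorname{cl}D$. By SC.II and SC.III, (3.2) holds with $\mu-1=\vartheta+2\sqrt\vartheta$. Hence $(\sqrt\vartheta+1)^2>L$. Since $\sqrt L\le a+1$, this gives $\vartheta\ge a^2-1$.

Now take a representation (1.1) and a logarithmically homogeneous $\nu$-s.c.b. $H$ for $K$. Choose points $z^j=Aq^j+Bu^j+b\in\operatorname{int}K$, a vector $c$ interior to the dual cone, and $\epsilon>0$. By SC.II and SC.IV, the function $H+\epsilon\langle c,\cdot\rangle$ attains its minimum over the affine plane $b+\operatorname{Im}A+\operatorname{Im}B$. Let $z=Ax+Bu+b$ be the minimizer, so that $x\in D$. Optimality and SC.IV give
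$$\|z^j\|_z\le-\langle H'(z),z^j\rangle=\nu+\epsilon\langle c,z^j-z\rangle<\mu,\qquad \mu\equiv\nu+\epsilon\max_j\langle c,z^j\rangle .$$
By SC.II, $z-z^j/\mu\in\operatorname{int}K$. Thus $(\mu z-z^j)/(\mu-1)\in\operatorname{int}K$, which implies (3.2). Hence $\mu>L$, and we let $\epsilon\to0$. ∎

## 4. How to gain from the lack of homogeneity.

**4.1. The barrier.** Define
$$f(s)=\begin{cases}\rho(s),&0\le s\le a,\\[2pt] \rho(a)-a^2\ln\dfrac{L-s}{L-a},&a\le s<L,\end{cases}\qquad \Phi(x)=f(\sigma(G(x))).\tag{4.1}$$
Since $L-a=a(1+a)$, both pieces have first derivative $a/(1+a)$ and second derivative $(1+a)^{-2}$ at $s=a$. Thus $\Phi$ is $C^2$. It equals $G$ where $G\le\rho(a)$, and it tends to $+\infty$ at the boundary of $D$.

The function $f$ is the univariate equality case in the estimate SC.III. The point of (4.1) is that it reproduces this extreme behaviour along all $N$ positive coordinate half-axes at once.

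PROPOSITION 4.1. *One has $\vartheta(D)\le a^2+26$.*

REMARK 4.1. *The known barrier for a sublevel set $\{G<R\}$ of a nonnegative s.c. function is $-(1+R)\ln(R-G)$; see [11, Section 5.1]. For (3.1) its parameter is $L-\ln(1+L)+1$. Proposition 4.1 lowers this by about $2\sqrt L$.*

**4.2. A cubic inequality.** The third derivative of $f$ jumps upward at $s=a$. For an arbitrary s.c. function $G$ the jump could destroy self-concordance. For our $G$ it does not, because $d^3G$ is negative in the directions of fastest growth. The next lemma quantifies this.

LEMMA 4.2. *For $G=\sum_j\rho(x_j)$, in the notation of Lemma 2.2, if $s\ge200$ and $\eta\ge0$, then*
$$\eta^3-\kappa\le r^3-\frac{r\eta^2}{8}+\frac{r^2\eta}{s}.\tag{4.2}$$

*Proof.* Write the $j$th coordinate of the direction as $(1+x_j)h_j$. Then
$$s\eta=\sum_jx_jh_j,\qquad r^2=\sum_jh_j^2,\qquad\kappa=\sum_jh_j^3 .$$
The Newton decrement of $G$ in $\mathbf R^N$ is $\|x\|_2$, so $\|x\|_2\le s$. We may assume $r=1$.

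*Case $\eta\le1/4$.* If all $h_j\ge0$, then $\kappa\ge0$ and (4.2) is clear. Otherwise let $h_i=-\beta<0$ be the smallest coordinate. Then $-\kappa\le\beta$. Since $x_i>-1$, we have $x_ih_i\le1$, and so
$$s\eta\le1+s\sqrt{1-\beta^2}.$$
This implies $1-\beta^2\ge\eta^2-2\eta/s$. Consequently
$$\eta^3-\kappa\le\frac{\eta^2}4+\frac{1+\beta^2}{2}\le1-\frac{\eta^2}{4}+\frac\eta s .$$

*Case $\eta>1/4$.* Let $M=\max\{0,h_1,\dots,h_N\}$. By (2.1),
$$x_jh_j\le M\rho(x_j)+|h_j|\sqrt{2\rho(x_j)}$$
for every $j$. Summing, and using $G=\rho(s)\le s$, we get $s\eta\le Ms+\sqrt{2s}$. Thus $M\ge\eta-0.1>0$. Also
$$\kappa\ge M^3-(1-M^2)^{3/2}\ge M^3+M^2-1 .$$
It follows that
$$\eta^3-\kappa\le1+\eta^3-(\eta-0.1)^3-(\eta-0.1)^2=1-\frac{\eta^2}{8}-\big(0.575\,\eta^2-0.17\,\eta+0.009\big).$$
The last bracket is positive at $\eta=1/4$ and increases from there on. ∎

**4.3. Proof of Proposition 4.1.** Put $\gamma=1+12.5/a^2$. We first show that, off the surface $s=a$,
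$$(d\Phi)^2\le a^2\,d^2\Phi,\qquad |d^3\Phi|\le2\gamma\,(d^2\Phi)^{3/2}.\tag{4.3}$$
For $s<a$ we have $\Phi=G$, and (4.3) holds because $\lambda(G,x)\le s<a$.

Let $s>a$, and put $v=(1+s)/(L-s)$. Then $v\ge1/a$, and
$$f_1=a^2v,\qquad f_2=a^2v^2,\qquad f_3=2a^2v^3,\qquad y=a^2v/s .$$
We have $y\ge1$, because $a^2(1+s)-s(L-s)=(s-a)^2$. We also have $f_2=vsy\ge y$.

Reversing the direction if necessary, assume $\eta\ge0$. Set $Z=av\eta$ and $S=\sqrt{yp+Z^2}$. By (2.3), $d\Phi=aZ$ and $d^2\Phi=S^2$. This proves the first inequality in (4.3). Note that
$$\eta^2\le y\eta^2\le Z^2,\qquad r^2\le yr^2\le S^2.\tag{4.4}$$

The last formula in (2.3) reads
$$d^3\Phi=2y(\eta^3-\kappa)+E,\qquad E=3y\Big(v-\frac1s\Big)\eta p+\frac{2Z^3}{a},\qquad 0\le E\le\frac{3ZS^2}{a}.$$
Hence $d^3\Phi\ge-2yr^3\ge-2S^3$. For the upper bound, (4.4) gives
$$y\big(r^2-\tfrac18\eta^2\big)=yp+\tfrac78y\eta^2\le S^2-\tfrac18Z^2 .$$
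Combining this with (4.2) and (4.4), we obtain
$$\tfrac12d^3\Phi\le S\Big(S^2-\frac{Z^2}{8}\Big)+\frac{ZS^2}{a}+\frac{3ZS^2}{2a}\le\Big(1+\frac{12.5}{a^2}\Big)S^3 ,$$
where the last step maximizes a quadratic in $Z$. This proves (4.3).

It remains to remove the jump in the third derivative. Write $\Phi=\chi(G)$ and $g_0=\rho(a)$. Take a smooth cutoff $0\le\omega\le1$ which equals $1$ near $g_0$ and has compact support in $(0,\rho(L))$. Take a nonnegative mollifier $\phi_\epsilon$ supported in $[-\epsilon,\epsilon]$, and set
$$\chi_\epsilon=\chi+\omega\,(\chi*\phi_\epsilon-\chi).$$
This function is smooth, and $\chi_\epsilon-\chi\to0$ in $C^2$ as $\epsilon\to0$. Up to a uniform error $o(1)$, the value $\chi_\epsilon'''(g)$ equals $\chi'''(g)$ when $|g-g_0|>\epsilon$. Up to the same error, it is a convex combination of the two one-sided limits of $\chi'''$ at $g_0$ when $|g-g_0|\le\epsilon$.

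On the surface $G=g_0$, inequality (4.3) holds with either limit, by continuity. It then holds with every convex combination, since $d^3\Phi$ is affine in $\chi'''$. The modification affects a compact subset of $D$, on which $\Phi''$ is positive definite. Therefore $\chi_\epsilon(G)$ is convex and satisfies (4.3) with $a^2+o(1)$ and $\gamma+o(1)$ in place of $a^2$ and $\gamma$. Since $\gamma^2a^2<a^2+26$, SC.I completes the proof. ∎

## 5. How to restore homogeneity.

**5.1. Sublevel sets.** The conic upper bound needs no special property of $G$.

PROPOSITION 5.1. *Let $G\ge0$ be any nondegenerate s.c. function, and let $L\ge8$. If $D=\{G<\rho(L)\}$ is nonempty and bounded, then*
$$\nu(D)\le(L+1)(1+36/L).$$
*In particular, $\nu(D)\le L+38$ for the domain (3.1).*

*Proof.* We may assume $G>0$. Otherwise we replace $G$ with $G+\epsilon$ and $L$ with $\sigma(\rho(L)+\epsilon)$, and let $\epsilon\to0$. Set
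$$f(s)=-\ln(1+s)-L\ln(L-s),\qquad H(x,t)=f\big(\sigma(G(x/t))\big)-(L+1)\ln t .$$
The function $H$ is $C^3$ on the open cone $\{t>0,\ x/t\in D\}$ and tends to $+\infty$ at its boundary.

With $v=(1+s)/(L-s)$ we have
$$f_1=Lv-1,\qquad f_2=1+Lv^2,\qquad f_3=2Lv^3-2,\qquad y=1+v,\qquad \frac{f_2-y}{s}=vy .$$
Put $\xi=\eta+\tau$ and $\zeta=\tau-v\eta$, so that $y\eta=\xi-\zeta$. Formulas (2.2) and (2.3), together with $\kappa\le(p+\eta^2)^{3/2}$, give
$$d^2H=S(p)^2,\qquad S(p)\equiv\sqrt{yp+\xi^2+L\zeta^2},$$
$$-\tfrac12d^3H\le F(p)\equiv y\big[(p+\eta^2)^{3/2}-\eta^3\big]+\tfrac32yp\,(v\eta+2\zeta)+\xi^3+L\zeta^3 .$$
We claim that $F(p)\le\gamma S(p)^3$ for all $p\ge0$, where $\gamma=\sqrt{1+36/L}$ and the other quantities are held fixed.

First compare the derivatives in $p$. By the Cauchy inequality,
$$\sqrt{p+\eta^2}+v\eta\le\sqrt{yp+y^2\eta^2}\le\sqrt{yp+\xi^2}+|\zeta| .$$
Therefore
$$F'(p)\le\tfrac32y\Big[\sqrt{yp+\xi^2}+3|\zeta|\Big]\le\tfrac32y\sqrt{1+9/L}\;S\le\gamma\,(S^3)' .$$

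Next compare the values at $p=0$. If $\eta\ge0$, then $F(0)=\xi^3+L\zeta^3\le S(0)^3$. If $\eta<0$, then $y|\eta|^3\le(\zeta-\xi)^3$, and
$$F(0)\le2(\zeta-\xi)^3+\xi^3+L\zeta^3=\xi^2(6\zeta-\xi)+\zeta^2\big((L+2)\zeta-6\xi\big).$$
By the Cauchy inequality, $|6\zeta-\xi|\le\gamma S(0)$. Likewise $|(L+2)\zeta-6\xi|\le L\,S(0)$, because $(L+2)^2/L+36\le L^2$ for $L\ge8$. Hence $F(0)\le\gamma S(0)^3$, and the claim follows.

Reversing the direction, we conclude that $|d^3H|\le2\gamma(d^2H)^{3/2}$. By SC.I and SC.IV, $\gamma^2H$ is a logarithmically homogeneous s.c.b. with parameter $\gamma^2(L+1)$. ∎

This completes the proof of Theorem 3.1.

**5.2. Sums of barriers.** For a sum of many small barriers, all terms can share one homogenizing variable, and the cost of doing so is of lower order.

THEOREM 5.2. *Let $\Phi=\sum_i\Phi_i$ be nondegenerate with domain $D$, where each $\Phi_i$ is a $\vartheta_i$-s.c.b. Put $\vartheta=\sum_i\vartheta_i$, $\ \theta=\max_i\vartheta_i$ and $\epsilon=(\theta/\vartheta)^{1/3}$. Then*
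$$(1+4\epsilon^2)\big[\Phi(x/t)-(1+9\epsilon)\vartheta\ln t\big]$$
*is a logarithmically homogeneous s.c.b. for the closed conic hull of $D\times\{1\}$. In particular,*
$$\nu(D)\le(1+4\epsilon^2)(1+9\epsilon)\,\vartheta .$$

*Proof.* Let $k=9\epsilon\vartheta\ge9$, and let $H$ be the function in square brackets. In the setting of Lemma 2.1, put
$$z_i=\sqrt{\vartheta_i}\,|\tau|,\qquad p_i^2=d^2\Phi_i-2\tau\,d\Phi_i+\vartheta_i\tau^2\ \ge\ \big(\sqrt{d^2\Phi_i}-z_i\big)^2,\qquad p_i\ge0 .$$
Each function $\Phi_i(x/t)-\vartheta_i\ln t$ is thus convex, and so bounded below on bounded sets. The remaining term $-k\ln t$ makes $H$ tend to $+\infty$ at boundary points with $t=0$. At the other boundary points $\Phi(x/t)\to+\infty$. The cone is pointed, since the domain of a nondegenerate s.c.b. contains no lines.

Let $P^2=\sum_ip_i^2$, $\ T=\sqrt k\,|\tau|$ and $S^2=P^2+T^2$, with $P,S\ge0$. By (2.2),
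$$d^2H=S^2,\qquad d^3H=\sum_i\big[d^3\Phi_i-3\tau(d^2\Phi_i+p_i^2)+\vartheta_i\tau^3\big]-2k\tau^3 .$$
We have $\sqrt{d^2\Phi_i}\le p_i+z_i$ and $|\tau|\le z_i$. So the $i$th bracket is at most
$$2p_i^3+12p_i^2z_i+12p_iz_i^2+6z_i^3$$
in absolute value. Our choice of $k$ gives
$$\max_iz_i=\frac{\epsilon T}{3},\qquad\Big(\sum_iz_i^4\Big)^{1/2}\le\frac{T^2}{9},\qquad\sum_iz_i^3\le\frac{T^3}{27},\qquad k|\tau|^3\le\frac{T^3}{3}.$$
Consequently
$$\tfrac12|d^3H|\le P^2(P+2\epsilon T)+T^2\big(\tfrac23P+\tfrac49T\big)\le\sqrt{1+4\epsilon^2}\;S^3 .$$
Now apply SC.I and SC.IV. ∎

COROLLARY 5.3. *For every fixed domain $D$ of positive dimension without lines, $\nu(D^m)\le(1+o(1))\,\vartheta(D^m)$ as $m\to\infty$.*

*Proof.* Let $\vartheta_\infty=\inf_j\vartheta(D^j)/j$. Since $D^j$ has a section which is a product of $j$ intervals or half-lines, SC.V gives $\vartheta_\infty\ge1$. Fix $j$. Split $D^m$ into $\lfloor m/j\rfloor$ copies of $D^j$ and fewer than $j$ copies of $D$. Theorem 5.2 yields $\limsup_m\nu(D^m)/m\le\vartheta(D^j)/j$. Take the infimum over $j$ and use $\vartheta(D^m)\ge m\vartheta_\infty$. ∎

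## 6. Symmetric cones.

Let $\nu_{\rm sym}(D)$ be defined like $\nu(D)$, with $K$ restricted to symmetric (self-scaled) cones. A symmetric cone of rank $r$ has a logarithmically homogeneous $r$-s.c.b. It also has the orthant $\mathbf R^r_+$ as a section. By SC.V, $\nu_{\rm sym}(D)$ is therefore the least rank of a symmetric cone in (1.1).

Consider the example of [10, Section 7.1],
$$\mathcal U=\{X\in\mathbf R^{m\times n}:\ XX^T\prec I\},$$
for which $\vartheta(\mathcal U)\le m$ and $\nu(\mathcal U)\le m+1$.

THEOREM 6.1. *If $2\le m\le n$, then $\big|\nu_{\rm sym}(\mathcal U)-\sqrt{mn}\,\big|\le m+1$.*

REMARK 6.1. *For $m=1$ a single Lorentz cone gives parameter $2$. Semidefinite representations in that case were studied by Li and Shu [9]. The reshaping in our upper bound appears there for the Euclidean ball, and our dimension count is in the same spirit as theirs. The additional point here is that Lorentz factors, which have rank two in every dimension, stop helping when $m\ge2$. The factorization (6.1) is of the kind introduced in [3].*

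*Proof. Upper bound.* Put $k=\lceil\frac12\sqrt{n/m}\,\rceil$ and $l=\lceil\frac12\sqrt{mn}\,\rceil$, so that $4kl\ge n$. Pad $X$ with zero columns. Use its columns as the four real components of the columns of $k$ quaternionic $m\times l$ matrices $X_1,\dots,X_k$. Then $\sum_i\operatorname{Re}(X_iX_i^*)=XX^T$. Stack the $X_i$ into an $mk\times l$ matrix $\widehat X$.

We claim that $X\in\mathcal U$ if and only if there is a quaternionic Hermitian matrix $Y$, with $m\times m$ diagonal blocks $Y_{ii}$, such that
$$\begin{pmatrix}Y&\widehat X\\ \widehat X^*&I_l\end{pmatrix}\succ0,\qquad\sum_i\operatorname{Re}Y_{ii}=I_m .$$
Indeed, these conditions give $I-XX^T=\sum_i\operatorname{Re}(Y-\widehat X\widehat X^*)_{ii}\succ0$. Conversely, take $Y=\widehat X\widehat X^*+k^{-1}I_k\otimes(I-XX^T)$. The cone has rank $mk+l\le\sqrt{mn}+m+1$.

*Lower bound.* Take a representation (1.1) in which $K$ is symmetric and has the least possible rank $r$. We use the standard structure theory of such cones [1].

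First, $K\cap\operatorname{Im}B=\{0\}$. Suppose that $e\ne0$ lies in this intersection. The face $K'=K\cap e^\perp$ is a symmetric cone of smaller rank, and it is the cone dual to $K+\mathbf Re$. Let $\Pi$ be the orthogonal projection onto the span of $K'$. Then $\operatorname{int}K+\mathbf Re=\Pi^{-1}(\operatorname{rint}K')$. Applying $\Pi$ to (1.1) gives a representation of smaller rank, a contradiction.

It follows that $K+\operatorname{Im}B$ is closed. So each $X\in\operatorname{cl}\mathcal U$ has a lift $\alpha(X)\in K\cap(AX+b+\operatorname{Im}B)$. Choose $\alpha$ to be semialgebraic on the manifold $\{XX^T=I\}$. Write $K$ as a product of irreducible cones $K_j$ of ranks $r_j$. We can pick a point $U$ of the manifold near which $\alpha$ is $C^2$ and each component $\alpha_j$ has a constant rank $k_j$.

For a unit vector $w\in\mathbf R^m$, the affine function $1-w^TXU^Tw$ has infimum $0$ on $\mathcal U$. By conic duality there is $\beta(w)\in K$ such that
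$$1-w^TXU^Tw=\sum_j\langle\beta_j(w),\alpha_j(X)\rangle .\tag{6.1}$$
All terms on the right are nonnegative, and they vanish at $X=U$.

The elements of rank $k_j$ in $K_j$ form a smooth manifold. Consider its tangent space at $\alpha_j(U)$, and let $V_j$ be the quotient of this space by the span of the minimal face containing $\alpha_j(U)$. Then $\dim V_j=d_jk_j(r_j-k_j)$, where $d_j$ is the Peirce constant of $K_j$. On this manifold the function $\langle\beta_j(w),\cdot\rangle$ is nonnegative, and it vanishes on that face. Its Hessian at $\alpha_j(U)$ therefore defines a positive semidefinite form $Q_{j,w}$ on $V_j$.

Let $W=\{\Delta:\Delta U^T=0\}$, a space of dimension $m(n-m)$. For $\Delta\in W$, differentiate (6.1) twice along the curve $(I+\epsilon^2\Delta\Delta^T)^{-1/2}(U+\epsilon\Delta)$. This gives
$$\|\Delta^Tw\|_2^2=\sum_jQ_{j,w}(T_j\Delta),\tag{6.2}$$
where the linear maps $T_j:W\to V_j$ are induced by $\alpha_j'(U)$ and do not depend on $w$.

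Consider a factor with $r_j\le2$ and $V_j\ne0$. It is a Lorentz cone, and $k_j=1$. All $\beta_j(w)$ then lie on one ray. So the $j$th term of (6.2) equals $\lambda_j(w)q_j(\Delta)$, with $\lambda_j(w)\ge0$ and a fixed positive semidefinite form $q_j$. If $\lambda_j(w)>0$, then by (6.2) the kernel of $q_j$ contains $\{\Delta\in W:\Delta^Tw=0\}$. Two such subspaces with non-collinear $w$ span $W$. Hence the $j$th term vanishes identically for all $w$ outside at most one line.

Since $m\ge2$, the unit vectors outside these finitely many lines span $\mathbf R^m$. By (6.2), the map $\Delta\mapsto(T_j\Delta)_{r_j\ge3}$ is therefore injective.

If $r_j\ge3$, then either $d_j\le4$, or $(r_j,d_j)=(3,8)$. In both cases $\dim V_j\le r_j^2+7$. Thus
$$m(n-m)\le\sum_{r_j\ge3}(r_j^2+7)\le(r+1)^2 ,$$
and $r\ge\sqrt{m(n-m)}-1\ge\sqrt{mn}-m-1$. ∎

For $n\gg m\ge2$, the factor in the standard iteration bound for the best symmetric formulation is thus of order $(mn)^{1/4}$. This is smaller than the factor $\sqrt{m+n}$ of the usual matrix inequality. It still exceeds the cone-free factor $\sqrt m$ by an unbounded ratio.

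## 7. Possible extensions.

**7.1. The largest gap.** By Theorem 3.1 and [12, Proposition 5.1.4], the supremum of $\nu(D)-\vartheta$ over domains with $\vartheta(D)\le\vartheta$ lies between $2\sqrt\vartheta-O(1)$ and $O(\vartheta)$. We do not know its true order. In particular, we do not know whether $\nu(D)\le(1+o(1))\vartheta(D)$ holds for all domains as $\vartheta(D)\to\infty$. By SC.III, asymmetry cannot certify a gap larger than $2\sqrt\vartheta+1$. By Corollary 5.3, high powers of a fixed domain cannot give a constant factor.

**7.2. Dual information.** The methods of [10] also need the Legendre transformation of the barrier. For a barrier $\chi(G)$ as in Section 4, regarded as a function on $\mathbf R^N$, it is the univariate minimum
$$\min_{t>0}\Big[\chi_*(t)+t\sum_j\rho(-\xi_j/t)\Big],$$
where $\chi_*$ is the Legendre transformation of $\chi$ and $\xi$ is the dual argument. We do not know whether an unbounded gap between the two parameters can be realized by a barrier whose Legendre transformation is fully explicit.
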